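# Routing to Parallel Servers With Unknown Utilities and No Memory: Learning in the Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*— A dispatcher routes jobs to $M$ parallel servers. Each server has a queue and an unknown utility, which is observed with noise whenever a job is completed. Existing learning policies for this problem store sample means and counts. We ask whether the dispatcher has to store anything. A stateless dispatcher has no memory and no clock: it sees the queue lengths and the observations just returned, routes the new jobs, and forgets. Call a server fast if it could carry the whole load alone. For $M\ge4$ and under mild regularity conditions, we prove that the optimal regret of stateless routing over $T$ slots is $\Theta(\log T)$ if no server is fast, $\Theta(\sqrt T)$ if exactly one is fast, and $\Theta(T)$ if two or more are fast. The logarithmic policy runs its statistical tests in the queues and stores the outcome as the height of a backlog. It needs neither the rates nor the utility gaps, and it improves on the known $O(\log^3T)$ bound, which uses unrestricted memory. Finally, with $F$ fast servers and at least three others, we show that $F+1$ memory states are necessary and sufficient for logarithmic regret.**

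***Index Terms*— Queueing analysis, multi-armed bandits, finite memory.**

## I. Introduction

Consider a dispatcher that must send each arriving job at once to one of several queues. A job earns a utility when it is completed, and this utility depends on the server and has to be learned from noisy feedback. Fu and Modiano [1] introduced this model as a multi-armed bandit with queues. When the servers' ranking is known, their Priority-$K$ policy uses the best server whose queue length is at most $K$ and has $O(\log T)$ regret. When it is unknown, they rank the servers by upper confidence bounds and obtain $O(\log^3T)$ regret. Polylogarithmic bounds are also known for related bipartite systems [2], [3].

Priority-$K$ is a fixed function of the queue lengths, so its dispatcher could be replaced in every slot without any effect. The learning policies instead carry statistics from slot to slot. In this paper, we ask whether that is necessary. *Can a dispatcher that remembers nothing still learn the utilities?*

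In an ordinary bandit, such a learner has nowhere to accumulate evidence. Here the queues persist, and the dispatcher can write to them by routing. They are a poor storage medium, however. They drain at unknown random rates, every job left in them at the end is wasted, and keeping a bad server's queue nonempty costs utility in every slot.

Bandits with finite memory go back to Robbins [4] and to Cover and Hellman [5], who studied time-invariant rules. Liau et al. [6] obtain logarithmic regret with a constant number of words, that is, $O(\log T)$ bits. Gamarnik, Tsitsiklis and Zubeldia [7] study the dispatcher memory needed for stability, without utilities to learn. The idea of using the environment as memory appears in reinforcement learning [8]. Backlogs are known to track Lagrange multipliers in network optimization [9], and to carry information about server quality between strategic customers [10]. To our knowledge, the regret attainable when the queues are the only memory has not been studied.

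Our main result determines the order of this regret. It is $\log T$, $\sqrt T$ or $T$ according as zero, one, or at least two servers are faster than the arrival stream. Thus memory can be dispensed with when the load must be shared, and *speeding up two servers can make learning impossible*. Our main construction uses one draining queue as an hourglass and a second queue as a register. Each height of the register stands for a hypothesis about the utilities, and the register drifts upward whenever the feedback contradicts that hypothesis.

Section II gives the model and the main theorem, and Section III collects preliminary bounds. Section IV presents the policies. Section V extends the results to dispatchers with a few memory states, and Section VI concludes. The lower bounds are proved in Appendix A.

## II. Model and Problem Formulation

### A. System Model

In slot $t=0,\dots,T-1$, there are $a(t)$ arrivals, of which $a_m(t)$ are sent to server $m$, and server $m$ offers $c_m(t)$ units of service. The variables $a(t)$ and $c_m(t)$ take values in $\{0,\dots,C\}$. They are mutually independent and identically distributed over time, with means $\lambda$ and $\mu_m$. The queues start empty and evolve as

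$$D_m(t)=\min\{Q_m(t)+a_m(t),\,c_m(t)\},\qquad Q_m(t+1)=Q_m(t)+a_m(t)-D_m(t).$$

Each of the $D_m(t)$ completed jobs earns $v_m\in[0,1]$ and returns an observation $v_m+\epsilon$. The noise $\epsilon$ is drawn independently from a law that depends only on the server. It has mean zero and satisfies $\mathbb P(|\epsilon|\ge y)\le2\exp(-y^2/2)$. The *report* of a slot lists each server's observations from that slot. It reaches the dispatcher at the start of the next slot.

### B. Problem Formulation

Let $U_T(\pi)$ be the expected utility of the jobs completed under policy $\pi$. As in [1], the regret is $R_T(\pi)=\sup_{\pi'}U_T(\pi')-U_T(\pi)$, where $\pi'$ may know all parameters and use unlimited memory.

A policy is *stateless* if the distribution of its routing decision is a function of $Q(t)$, $a(t)$ and the report just received. The function may depend on $T$, but it is the same in every slot. A policy with *$S$ states* may also read and update, by a time-invariant randomized rule, a variable with $S$ possible values and a fixed initial value. Stateless means $S=1$.

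For the analysis, we number the servers so that $v_1>\dots>v_M$, and we let $\Delta>0$ be a lower bound on the gaps between utilities. Server $m$ is *fast* if $\mu_m>\lambda$ and *slow* if $\mu_m<\lambda$. Let $F$ be the number of fast servers. We assume that, for some $\delta\in(0,1]$ and $0\le L<M$,

$$\mu_m\ge\delta,\quad|\lambda-\mu_m|\ge\delta\ \ \text{for all }m,\qquad \sum_{m\le L}\mu_m+\delta\le\lambda\le\sum_{m\le L+1}\mu_m-\delta.\tag{1}$$

A *network* consists of the arrival and service laws. We call it *regular* if:

- all $\mu_m$ are positive, and no set of servers has total rate exactly $\lambda$;
- some $M-1$ servers have total rate greater than $\lambda$;
- $0<\mathbb P(a(t)=0)<1$.

In a regular network, (1) holds with a single $\delta$ for every ranking. The second condition says that some server can be avoided. The third allows slots without arrivals, which [1] excludes for convenience. Our upper bounds need only (1).

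**Theorem 1:** Fix a regular network with $M\ge4$ and a sufficiently small $\Delta>0$. Let $R_T^*$ be the infimum over stateless policies of the worst regret over all noise laws and all utilities with gaps at least $\Delta$. Then

$$R_T^*=\begin{cases}\Theta(\log T),&F=0,\\ \Theta(\sqrt T),&F=1,\\ \Theta(T),&F\ge2.\end{cases}$$

Theorem 1 follows from Propositions 1 and 2, Theorems 2 and 3, and the trivial bound $R_T\le CT$.

### C. Limits of Stateless Policies

If the best server is fast, a good policy sends it nearly everything, so the system often empties. An empty system holds no information. With two fast servers, the dispatcher then cannot tell which of them it had chosen. With one, it can use that server by default, but it cannot tell whether it has explored already. Exploring from the empty state with probability $q$ costs about $qT$ when the default is right, and about $1/q$ when it is wrong. Appendix A makes this precise, using Gaussian noise.

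**Proposition 1:** Fix a regular network with $M\ge2$, and let $\Delta\le1/(2M)$. Suppose a policy with $S$ states has regret at most $\bar R$, where $\bar R\ge1$, whenever a fast server is best.

(a) If $S<F$, then $\bar R=\Omega(T)$.

(b) If $S=F<M$, its regret on some instance is $\Omega(T/\bar R)-O(\log T)$. In particular, its worst regret is $\Omega(\sqrt T)$.

The remaining lower bound is of the classical Lai–Robbins type [11].

**Proposition 2:** In a regular network with $F=0$, and for sufficiently small $\Delta$, every policy has worst regret $\Omega(\log T)$.

## III. Preliminary Results

We begin with an exact form of the regret bound in [1, Proposition 3]. Let $N_m$ be the number of jobs completed by server $m$, and let $I_m=\sum_tc_m(t)-N_m$ be its unused service. Define the *loss*

$$\mathcal L_T(\pi)=\mathbb E\Big[\sum_{m\le L}(v_m-v_{L+1})I_m+\sum_{m>L+1}(v_{L+1}-v_m)N_m+v_{L+1}\sum_mQ_m(T)\Big].\tag{2}$$

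**Proposition 3:** $R_T(\pi)=\mathcal L_T(\pi)-\inf_{\pi'}\mathcal L_T(\pi')\le\mathcal L_T(\pi)$.

*Proof:* Since $\sum_m(N_m+Q_m(T))=\sum_ta(t)$, we have

$$U_T+\mathcal L_T=T\Big[\lambda v_{L+1}+\sum_{m\le L}\mu_m(v_m-v_{L+1})\Big]$$

for every policy. All terms in (2) are nonnegative. □

To *feed* a server is to send it all the jobs of the slot. Our policies choose the server to feed without looking at $a(t)$. The *drift* of a process is its expected increment given the history before the slot. We use three facts.

- If $m$ is fed with probability $r$, the drift of $Q_m$ is at least $\lambda r-\mu_m$, with equality when $Q_m\ge C$.
- If $m$ is not fed and $Q_m\ge1$, the drift is at most $-\mathbb P(c_m\ge1)\le-\delta/C$.
- A fast server $f$ never holds more jobs than it would if it were always fed.

In the last case, the always-fed queue is distributed as the maximum of a bounded-step random walk with negative mean. So there is a $c>0$ such that, under any policy and starting from $Q_f=0$,

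$$\mathbb P(Q_f(t)\ge y)\le c^{-1}\exp(-cy),\qquad\mathbb P(Q_f(t)=0)\ge c.\tag{3}$$

From now on, $T\ge2$, $\gamma$ is a small constant, and $K\ge6C^2\gamma^{-2}\ln T$. In particular, $C\le\gamma K$. A process $X$ is *typical* on a sample path if, for all $0\le s<t\le T$, the change $X(t)-X(s)$ is within $\gamma(t-s+K)$ of the sum of its drifts over slots $s,\dots,t-1$.

**Lemma 1:** If each increment of $X$ is within $2C$ of its drift, then $X$ is typical with probability at least $1-2/T$.

*Proof:* By Azuma's inequality, an interval of length $n$ fails with probability at most $2\exp(-\gamma^2(n+K)^2/(8C^2n))\le2T^{-3}$. There are at most $T^2$ intervals. □

The next lemma is a pathwise version of the usual drift bound [12].

**Lemma 2:** Let $X$ change by at most $K/8$ per slot, and let $\beta>0$. Suppose that $X(t)-X(s)\le-\beta(t-s)+K/8$ whenever $t_0\le s<t\le t_1$ and $X>u$ at all times $s,\dots,t-1$. Then

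$$X(t)\le\max\{X(t_0)-\beta(t-t_0),\,u\}+K/4\qquad(t_0\le t\le t_1).$$

*Proof:* Take the least $s\in[t_0,t]$ such that $X>u$ at times $s,\dots,t-1$. Either $s=t_0$ or $X(s)\le u+K/8$. Apply the hypothesis to $[s,t]$. □

For small $\gamma$, the hypothesis holds if $X$ is a sum of at most $M$ typical processes and has drift at most $-2\beta$ above $u$. We also apply the lemma to $-X$. When a drift bound is known only inside a region, we apply the lemma up to the first exit from that region, and the conclusion then rules out the exit.

The *priority rule* with thresholds $K_m$ and fallback $d$ feeds the first server, in a given order, with $Q_m\le K_m$. If there is none, it feeds $d$. This is Priority-$K$ [1] with unequal thresholds, and we need to start it from a loaded system. Put

$$A=\lceil4C/\delta\rceil,\qquad\alpha=\delta/(4C).$$

**Lemma 3:** Let all queues be typical, with $\gamma$ small in terms of $M,C,\delta$. Suppose the priority rule is used with the true order from time $t_0$, where $K\le K_m\le yK$ and $Q_m(t_0)\le yK$ for all $m$. For as long as the rule is used, no queue exceeds $AyK$. Moreover, after time $t_0+O(yK)$, no server $m\le L$ wastes service and no server $m>L+1$ is fed.

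The proof is in Appendix B-A.

**Corollary 1:** $\inf_\pi\mathcal L_T(\pi)\le c_1\ln T$, where $c_1$ depends only on $M,C,\delta$. If server 1 is fast, the infimum is $O(1)$.

*Proof:* Use Lemmas 1 and 3 with $t_0=0$ and $y=1$. For the second claim, always feed server 1 and use (3). □

A stateless rule cannot simply fill a queue and then leave it alone, because the queue falls at once and would be refilled. The next lemma shows that a second queue can record that the filling is over. Write $x_m=Q_m/K$.

**Lemma 4:** Let $h$ and $g$ be slow servers with typical queues, let $H\ge1$, and let $(A+1)\gamma\le\delta/2$. Suppose that $Q_g=0$ at a time $t_0$ when $x_h$ has just reached $H+5A$. Suppose that, while $x_g<3$ and $x_h\ge H$, the policy acts as follows.

- If $Q_g=0$ and $x_h<H+5A$, it feeds $h$.
- Otherwise it feeds $g$ with probability at least $1-\alpha$ and does not feed $h$.

Then $x_g$ reaches 3 within $9AK/\delta$ slots. Up to and including that time, $H<x_h\le H+5A+1$.

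*Proof:* The upper bound on $x_h$ is immediate. The process $Q_h+AQ_g$ has drift at least $\delta$ in the first case, and at least $3A\delta/4-C\ge\delta$ in the second. Hence

$$x_h(t)+Ax_g(t)\ge H+5A-1+\frac{\delta(t-t_0)}{2K}.$$

While $x_g\le4$, this gives $x_h\ge H+A-1>H$ and $t-t_0\le(8A+4)K/\delta\le 9AK/\delta$. □

## IV. Routing Policies

### A. The Case of No Fast Server

The *Hourglass Priority-$K$* policy works in stages $e=1,2,\dots$, halving its estimation error at each stage as in [6]. It reads the stage from the queues. Let $\|Q\|$ be the longest queue among the slow servers. The stage is the index $e$ for which $Z_{e-1}\le\|Q\|<Z_e$, where $Z_0=0$ and the other $Z_e$ are defined below.

*1) Roles:* List the slow servers in an arbitrary cyclic order $\sigma(1),\sigma(2),\dots$. In stage $e$:

- $g=\sigma(e)$ is the *register*;
- $h=\sigma(e+1)$ is the *hourglass*;
- $k=\sigma(e+2)$ is the *successor*;
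- a fixed fourth server $d$ takes the jobs that are not needed elsewhere.

The construction and its analysis need only $M\ge4$ and three slow servers.

*2) Hypotheses and Tests:* Let $\omega=2^{-e}$. Using the tail bound on the noise, choose $b\ge1$ so that clipping an observation to $[-b,b]$ changes its mean by at most $\omega$. Let $p_m$ be the clipped mean of server $m$. Put

$$\kappa=\frac{\alpha\delta^2}{C^2},\qquad\eta=\frac{\alpha}{C(b+2)},\qquad\zeta=\frac{\eta\omega\kappa}4,\qquad\beta=\frac{\delta\eta\omega\kappa}2.$$

A *hypothesis* is a pair $(\rho,\theta)$, where $\rho$ is a multiple of $\zeta$ in $[3\alpha,1-3\alpha]$ and $\theta\in\{0,\omega,\dots,1\}^M$. The vector $\theta$ is a guess of the utilities. The number $\rho$ is a guess of $\rho^*=\mu_g/\lambda\in[4\alpha,1-4\alpha]$, the feeding probability that holds the register still.

Number the hypotheses $1,\dots,J$ so that $\rho_1\ge\dots\ge\rho_J$. Hypothesis $i$ is assigned the height $z_i=6Ai$. A hypothesis is *decisive* if the entries of $\theta$ are pairwise at least $8\omega$ apart and $\theta_g$ is the largest.

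Each hypothesis has $2M$ *tests*, indexed by a server $m$ and a sign. Let $D_m$ be the number of observations of $m$ in the report just received, and let $G_m$ be the sum of their clipped values. The statistic of test $(m,\pm)$ is

$$Y=\pm(G_m-\theta_mD_m)-2\omega D_m,\qquad\text{so that }|\eta Y|\le\alpha.$$

*3) Schedule and Scale:* The height of the hourglass determines which test is running. Put

$$\ell=\lceil15AC/\beta\rceil,\qquad H=2+\ell\,(1+J(2M+1)),\qquad\bar H=H+5A.$$

Divide $[2,H)$ into *windows* of height $\ell$, and group them from the top into *rounds*. Round 0 is a single rest window. Round $j\ge1$ has one window for each test of hypothesis $j$, followed by a rest window.

None of these constants depends on $\gamma$ or $T$. We now choose $\gamma=\gamma_e$, as a function of $M,C,\delta,e$, small enough for the finitely many estimates below. Finally, set

$$K=K_e=\big\lceil\max\{6C^2\gamma^{-2}\ln T,\ Z_{e-1}/\gamma\}\big\rceil,\qquad Z_e=3A^2\bar HK.$$

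---

**Algorithm 1** The Hourglass Priority-$K$ Policy (one slot)

Read the stage $e$ from $\|Q\|$. Set $x=Q/K_e$, and let $z_i$ be the height nearest to $x_g$, with ties broken upward. Apply the first line whose condition holds.

1. If $x_k\ge2$, feed $k$.
2. If ($x_g<2$ and $x_h<H$) or ($Q_g=0$ and $x_h<\bar H$), feed $h$.
3. If $x_h\ge2$, choose one server as follows. Feed $g$ with probability
$$r=\begin{cases}1-\alpha,&x_g\le z_i,\\ \rho_i+\eta Y,&x_g>z_i\text{ and }x_h\text{ is in a test window of round }i,\\0,&\text{otherwise,}\end{cases}$$
where $Y$ is the statistic of the current window. If $x_h$ is in any test window whose server $m$ is neither $g$ nor $h$, feed $m$ with probability $\alpha$. With the remaining probability, feed $d$.
4. If hypothesis $i$ is decisive, use the priority rule in decreasing order of its $\theta$, with threshold $z_iK$ for $g$, threshold $K$ for the others, and fallback $d$.
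5. Otherwise, feed $k$.

---

In line 4, the threshold of the best server encodes the ranking, and maintaining that threshold keeps the ranking stored.

**Theorem 2:** Suppose that $M\ge4$, that (1) holds, and that no server is fast. The Hourglass Priority-$K$ policy is stateless, depends only on $M,C,\delta,T$, and has regret $O(\log T)$. The implied constant depends only on $M,C,\delta,\Delta$.

*Proof:* There are two steps. We first show that the register holds an accurate hypothesis when the hourglass runs out. We then show that the policy either keeps the true ranking until time $T$ or starts the next stage. All statements about paths are understood to stop at time $T$.

Let $\mathcal E_e$ be the event that the following $3M+1$ processes are typical for $(\gamma_e,K_e)$:

- the queues $Q_m$;
- the cumulative sums of $D_m$;
- the cumulative sums of $(G_m-p_mD_m)/b$, which have zero drift;
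- $V=\min_j|Q_g-z_jK|$.

By Lemma 1, $\mathbb P(\mathcal E_e^c)=O(1/T)$. We say that stage $e$ *starts cleanly* at a time when $1\le x_h\le2$ and every other queue is at most $\gamma K$. A hypothesis is *accurate* if $|\theta_m-p_m|<3\omega$ for all $m$.

**Lemma 5:** On $\mathcal E_e$, within $6\bar HK/\delta$ slots of a clean start, the system reaches a state of stage $e$ with $x_h<2$, $x_k<1$, and $|x_g-z_i|\le1/2$ for an accurate hypothesis $i$.

*Proof of Lemma 5:* During the first $7\bar HK/\delta$ slots, every queue is at most

$$2K+7C\bar HK/\delta\le2A\bar HK<Z_e.\tag{4}$$

Throughout the argument, $h$ or $g$ holds at least $K/2\ge Z_{e-1}$ jobs. So the stage remains $e$. Lines 2 and 3 feed $k$ with probability at most $\alpha$. Lemma 2 with $u=C$ therefore keeps $x_k<1$, and line 1 never applies.

*Filling the hourglass.* Line 2 applies first. While $Q_g$ is positive, its drift is at most $-\delta/C$. For small $\gamma$, it reaches zero within $K/C$ slots, when $x_h\le3<H$. Line 2 thus continues until $x_h\ge\bar H$, which takes at most $2\bar HK/\delta$ slots. By Lemma 4, $x_g$ then reaches 3 within $2\bar HK/\delta$ further slots, with $x_h>H$.

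Under line 3, $Q_g$ has drift at least $3\delta/4$ when $x_g\le z_1$. So $x_g$ stays above 2, and $h$ is no longer fed. The hourglass passes through the windows in order and falls below 2 within $2\bar HK/\delta$ slots. Each window lasts at least $\ell K/C-1\ge12AK/\beta$ slots.

*Holding the register.* During this descent, Lemma 2 gives three facts.

- *Floor:* once $x_g\ge z_j-1/2$, it stays at least $z_j-1$. Indeed, the drift on $(z_j-3A,z_j]$ is at least $3\delta/4$.
- *Ceiling:* if $x_g\le z_j+1/2$, it stays at most $z_j+1$ while hypothesis $j$ is not being tested. Indeed, the drift on $(z_j,z_j+3A)$ is then $-\mu_g$.
- *Rest:* at the end of a rest window, $V\le K/2$, provided that $V\le6AK$ at its start. Indeed, in a rest window $V$ has drift at most $-3\delta/4$ whenever $V>C$.

*The effect of a test.* Consider $n$ consecutive slots inside the window of test $(m,\pm)$ of hypothesis $j$. In each slot, $m$ is either backlogged or fed with probability at least $\alpha$. Its expected number of completions is thus at least $\alpha\,\mathbb P(a\ge1)\,\mathbb P(c_m\ge1)\ge\kappa$. Let $N$ be its number of completions in these slots. Typicality gives

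$$N\ge\kappa n-\gamma(n+K),\qquad\sum Y=\big(\pm(p_m-\theta_m)-2\omega\big)N+O(\gamma)(n+K).$$

Here $O(\gamma)$ hides a factor depending only on $C$ and $b$. The error term also covers the one-slot delay of the reports.

Put $\Gamma=\sum(\lambda(\rho_j+\eta Y)-\mu_g)$. This is the total drift of $Q_g$ if all $n$ slots use the test probability. Since $\lambda\ge\delta$,

$$\Gamma\ge2\beta n-O(\gamma)(n+K)\quad\text{if }\pm(p_m-\theta_m)\ge3\omega\text{ and }\rho_j\ge\rho^*,\tag{5}$$

$$\Gamma\le-\tfrac32\beta n+O(\gamma)(n+K)\quad\text{if }|p_m-\theta_m|\le\omega\text{ and }\rho_j\le\rho^*+\zeta.\tag{6}$$

For small $\gamma$, these estimates and the typicality of $Q_g$ supply the hypothesis of Lemma 2, with rate $\beta$.

*The scan.* Some hypothesis $i^*$ satisfies $\rho^*\le\rho_{i^*}\le\rho^*+\zeta$ and $|\theta_m-p_m|\le\omega$ for all $m$. By the numbering, $\rho_j\ge\rho^*$ for all $j\le i^*$. We prove the following by induction on $j$.

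> At the end of round $j$, $x_g$ is within $1/2$ of some $z_i$ with $i\le i^*$. Moreover, either $i=j+1$, or $i\le j$ and hypothesis $i$ is accurate.

For $j=0$, the ceiling at $z_1$ and the rest window give $i=1$. Now let round $j\ge1$ start near $z_i$, so that $i\le j$.

If $i<j$, hypothesis $i$ is accurate and is not tested. The floor, the ceiling and the rest window preserve the claim.

If $i=j=i^*$, then (6) holds in every test window. Apply Lemma 2 with $u=z_iK$ in each window in turn. It shows that $x_g\le z_i+3/4$ throughout, and that $x_g\le z_i+1/4$ at the end of each window. With the floor and the rest window, the round ends near $z_{i^*}$, and $i^*$ is accurate.

If $i=j<i^*$, the floor at $z_i$ and the ceiling at $z_{i+1}$ apply. So the round ends within $1/2$ of $z_i$ or of $z_{i+1}$. Suppose hypothesis $i$ is not accurate. Then (5) holds for one of its tests. In that window, $r\ge\rho_i+\eta Y$ whenever $x_g<z_{i+1}$. The window lasts at least $12AK/\beta$ slots, so Lemma 2 applied to $-Q_g$ gives $x_g\ge z_{i+1}-1/4$ at its end. By the floor at $z_{i+1}$, the round ends near $z_{i+1}$.

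This completes the induction. At $j=J$, the alternative $i=j+1$ is impossible. □

**Lemma 6:** On $\mathcal E_e$, consider the state reached in Lemma 5. If hypothesis $i$ is decisive, line 4 is used with the true order and fixed thresholds until time $T$. Otherwise, stage $e+1$ starts cleanly within $O(K_{e+1})$ slots.

*Proof of Lemma 6:* Accuracy gives $|\theta_m-v_m|<4\omega$ for all $m$. So a decisive hypothesis gives the true order.

Under line 4, $g$ is fed exactly when $x_g\le z_i$. Lemma 2 therefore keeps $|x_g-z_i|\le1$. Servers $h$ and $k$ are fed only when they hold at most $K$ jobs, so $x_h,x_k<2$. By (4) and Lemma 3 with $y=2A\bar H$, every queue stays at most $2A^2\bar HK<Z_e$. Hence neither the stage, the hypothesis nor the applicable line changes.

If the hypothesis is not decisive, lines 5 and 1 feed $k$, and $x_k$ reaches 3 within $8K/\delta$ slots. Meanwhile (4) still applies, and $x_g$ falls by at most $2A$, so $z_i$ remains the nearest height. From then on, typicality keeps $x_k\ge2$ for as long as $k$ is fed.

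Until $Q_k$ reaches $K_{e+1}$, both possible stages feed $k$. Stage $e$ does so by line 1. In stage $e+1$, server $k$ is the hourglass and all other queues are below $Z_e\le\gamma_{e+1}K_{e+1}$, so line 2 feeds it. Thus $Q_k$ reaches $K_{e+1}$ in $O(K_{e+1})$ slots, and this is a clean start. □

We return to the theorem. From the empty state, line 2 produces a clean start of stage 1 in $O(K_1)$ slots. Let $e^*$ be the first stage with $16\cdot2^{-e}\le\Delta$ whose register is the best server. Then $e^*\le M+\lceil\log_2(16/\Delta)\rceil$, and every accurate hypothesis of that stage is decisive.

On $\bigcap_{e\le e^*}\mathcal E_e$, Lemmas 5, 6 and 3 show that the expression inside (2) is $O(K_{e^*})=O(\log T)$. The complement has probability $O(1/T)$, and the expression is always $O(T)$. Proposition 3 finishes the proof. □

*Remark:* (i) Scanning $\rho$ downward is what removes the need to know the rates. A guess that is too high can only cause extra rejections, and the register stops before it meets a guess that is too low.

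(ii) Like the policy of [1], this one uses $T$ and a rate margin but not $\Delta$. On these networks, it rules out the superlogarithmic lower bound conjectured in [1].

(iii) Our constant is at least exponential in $M$, and so is far larger than that of [1]. The improvement is in the dependence on $T$ and in the memory.

### B. The Case of One Fast Server

Let $f$ be the only fast server. Proposition 1 shows that the policy must usually leave an empty system to $f$. We therefore add a stage 0, which occasionally runs a cheap comparison between $f$ and a slow server. This stage uses $\lambda$, the $\mu_m$ and $\Delta$.

Choose a clipping level $b_0\ge1$ with $|p_m-v_m|\le\Delta/4$, and put

$$Y_m=(\lambda-\mu_m)G_m-\mu_mG_f,\qquad\eta_0=\frac{\alpha}{C^2b_0}.$$

Then $|\eta_0Y_m|\le\alpha$ for slow $m$. Let $K_0=\lceil c_0\ln T\rceil$ for a large constant $c_0$, and replace $Z_0=0$ by $Z_0=(5A+5)K_0$. The stages $e\ge1$ are defined as before.

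---

**Algorithm 2** The Lazy Hourglass Policy With Parameter $q\in(0,1]$ (one slot)

If $\|Q\|\ge Z_0$, use Algorithm 1. Otherwise set $x=Q/K_0$, let $h$ be the hourglass of stage 1, and apply the first line whose condition holds. Break ties in a fixed order.

1. If $x_h\ge1$, feed $h$.
2. If a slow server $m$ has $x_m\ge1$, feed $m$ when $x_m<3$, or when $Q_h=0$ and $x_m<3+5A$. Otherwise feed $h$.
3. If a slow server $m$ has $Q_m>0$, feed it with probability $\mu_m/\lambda+\eta_0Y_m$. Otherwise feed $f$.
4. If $Q_f=0$, feed a uniformly random slow server with probability $q$. Otherwise feed $f$.
5. Feed $f$.

---

**Theorem 3:** Suppose that $M\ge4$, that (1) holds, and that $F=1$. The Lazy Hourglass policy has regret $O(1+qT)$ if $f$ is best, and $O(1/q+\log T)$ otherwise. With $q=T^{-1/2}$, its regret is $O(\sqrt T)$.

*Proof:* A *probe* of $m$ begins when line 4 selects the slow server $m$. It is *good* if $v_m>v_f$, and *bad* otherwise. It *fails* if $Q_m$ is zero at a later time before it has fired. It *fires* when $x_m$ reaches 2, if it is good, or 1, if it is bad. Every probe starts with all queues empty. Appendix B-B proves the following.

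**Lemma 7:** There is a $c>0$, independent of $T$, $K_0$ and $q$, with the following properties. A bad probe has expected length $O(1)$ and fires with probability $O(\exp(-cK_0))$. A good probe has expected length $O(K_0)$ and fires with probability at least $c$.

There are at most $T$ probes. For large $c_0$, the probability that the first firing occurs before time $T$ and is bad is thus $O(1/T)$. This event contributes $O(1)$ to the loss.

Suppose $f$ is best. Then $L=0$, and (2) is at most $\mathbb E[Q_f(T)]$ plus the expected number of jobs sent to slow servers. The first term is $O(1)$ by (3). All probes are bad, and their expected number is at most $qT$. So the loss is $O(1+qT)$.

Suppose $f$ is not best. Each probe fires with probability at least $c/M$, so the expected number of probes up to the first firing is $O(1)$. After a failed probe of length $n$, we have $Q_f\le Cn$. By Wald's identity, $Q_f$ reaches zero in expected time $O(n)$, and its later return times to zero have mean $O(1)$. Each visit starts a probe with probability $q$. The first firing therefore takes expected time $O(K_0+1/q)$.

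Suppose this firing is good, and that all queues are typical at scale $K_0$ for a small $\gamma$. If $m=h$, line 1 keeps feeding $h$. Otherwise, line 2 fills $m$ to height $3+5A$. Lemma 4, with $H=3$ and with $(m,h)$ in place of $(h,g)$, then shows that $x_h$ reaches 3, after which line 1 keeps feeding $h$. In both cases the other slow queues stay below $Z_0$, and so does $Q_f$ by Lemma 2.

As in Lemma 6, stage 1 starts cleanly within $O(K_1)$ slots. The best server is slow, so the proof of Theorem 2 applies from that time and adds $O(\log T)$ to the loss. □

*Remark:* By Proposition 1(b), the whole trade-off in Theorem 3 is optimal for $q\ge1/T$, up to constant factors and the additive $O(\log T)$ term.

## V. Extension to Dispatchers With Finite Memory

The only thing the queues cannot store is the choice of a fast server. One extra state for each fast server supplies it.

**Theorem 4:** Suppose that $M\ge4$, that (1) holds, and that at least three servers are slow. There is a policy with $F+1$ states and regret $O(\log T)$ that knows only $M,C,\delta,T$ and which servers are fast. If the network is regular, every policy with at most $F$ states has worst regret $\Omega(\sqrt T)$.

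*Proof:* The lower bound is Proposition 1. For the upper bound, use an initial state and one absorbing state for each fast server $f$, in which $f$ is always fed. In the initial state, run Algorithm 1 with one more line before line 4. If the entries of $\theta$ are pairwise at least $8\omega$ apart and the largest belongs to a fast server, feed that server and move to its state.

On the events $\mathcal E_e$, Lemma 5 shows that this line is reached only with an accurate hypothesis. If the best server is slow, it therefore never applies, and the proof of Theorem 2 is unchanged.

If the best server is fast, the line applies no later than the first stage with $16\omega\le\Delta$, and it selects that server. By then, $O(\log T)$ slots have passed. No later job goes elsewhere, and Lemma 2 keeps the server's queue at $O(\log T)$. So the loss (2) is $O(\log T)$. □

## VI. Conclusion

We determined when the queues of a routing system can replace the memory of a learning dispatcher. The answer depends on how many servers could carry the load alone. With none, a stateless dispatcher attains the optimal logarithmic order. With one, the optimal regret is of order $\sqrt T$, and with more it is linear.

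Our policies need four servers, know the horizon, and have impractically large constants. It remains open whether a stateless policy can have a constant polynomial in $M$, and whether one rule can serve all horizons. We also leave open the exact order of the regret when $S=F\ge2$.

## Appendix A. Regret Lower Bounds

### A. Proof of Proposition 1

Use standard Gaussian noise. For each fast server $f$, let $\nu_f$ be an instance with $v_f=3/4$ and with distinct utilities in $\{\Delta,\dots,M\Delta\}$ for the other servers.

Under $\nu_f$, let $X$ count the slots in which some job is sent to a server other than $f$. Each such job adds at least $1/4$ to (2), whether or not it is completed. By Proposition 3 and Corollary 1, $\mathbb E[X]=O(\bar R)$.

Call a slot *blank* if all queues are empty at its start and the report just received is empty. Slot 0 is blank. Slot $t+1$ is blank whenever $Q(t)=0$ and $a(t)=0$.

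A nonempty server completes a job with probability at least $\delta/C$. So the expected number of slots in which a queue other than $Q_f$ is nonempty is at most $C^2\mathbb E[X]/\delta$. By (3) and regularity, the expected number $B$ of blank slots before time $T/2$ satisfies $B\ge c_2T-O(\bar R)$ for some $c_2>0$. Both claims are trivial if $\bar R=\Omega(T)$, so we may assume $B\ge c_2T/2$.

For a memory value $\psi$ and $1\le n\le T/2$, let $\varphi_f(\psi,n)$ be the probability under $\nu_f$ that, starting from a blank slot with memory $\psi$, some job is sent away from $f$ within $n$ slots. Since the policy is time-invariant, this does not depend on the starting time. Each slot counted by $X$ lies in at most $n$ of these intervals, so

$$B\min_\psi\varphi_f(\psi,n)\le n\,\mathbb E[X].$$

Hence some $\psi_f$ satisfies $\varphi_f(\psi_f,n)\le c_3n\bar R/T$, with a constant $c_3\ge1$.

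Let $a_+=\mathbb P(a(t)\ge1)$ and $n=\lfloor a_+T/(3c_3\bar R)\rfloor$. If $n=0$, then again $\bar R=\Omega(T)$. Otherwise,

$$\varphi_f(\psi_f,n)\le a_+/3\quad\text{for every fast }f.\tag{7}$$

The values $\psi_f$ are distinct. Indeed, given the memory, the routing in a blank slot has the same law under all instances. If a job arrives, it avoids at least one of any two servers $f\ne f'$. So $\psi_f=\psi_{f'}$ would give $\varphi_f+\varphi_{f'}\ge a_+$, contradicting (7). Therefore $S\ge F$, which proves (a).

If $S=F<M$, the initial memory equals $\psi_f$ for some $f$. Form $\nu_f'$ from $\nu_f$ by raising the utility of one slow server to 1. The two instances generate the same law until a job is sent away from $f$. By (7), with probability at least $2/3$ the best server of $\nu_f'$ receives no job in the first $n$ slots.

Its offered service in a slot is independent of the routing up to that slot. So its expected unused service is at least $2\delta n/3$. In $\nu_f'$ we have $L=1$ and $v_1-v_2=1/4$, so the loss is at least $\delta n/6$. By Corollary 1, the regret is at least $\delta n/6-c_1\ln T$. This proves (b). □

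### B. Proof of Proposition 2

Choose a server $j$ such that the others have total rate greater than $\lambda$. Let $\nu$ have standard Gaussian noise and utilities $1/2,\ 1/2+\Delta,\dots,1/2+(M-1)\Delta$, with $j$ the worst. Let $\nu'$ raise $v_j$ to $1/2+M\Delta$. Since $j$ is slow, (2) gives losses of at least $\Delta\mathbb E_\nu[N_j]$ and $\Delta\mathbb E_{\nu'}[I_j]$, respectively.

Suppose first that $\mathbb E_\nu[N_j]\ge\ln T/(M^2\Delta^2)$. If $\Delta\le1/(2M^2c_1)$, the loss under $\nu$ is at least $2c_1\ln T$.

Otherwise, by the chain rule, the relative entropy between the two laws of the history is $\mathrm{KL}=\mathbb E_\nu[N_j]M^2\Delta^2/2\le(\ln T)/2$. The Bretagnolle–Huber inequality [13, Theorem 14.2] states that $\mathbb P_\nu(E)+\mathbb P_{\nu'}(E^c)\ge\frac12\exp(-\mathrm{KL})$ for every event $E$. Take $E=\{N_j\ge\mu_jT/2\}$. Outside an event of exponentially small probability, $\sum_tc_j(t)\ge3\mu_jT/4$, and then $E^c$ implies $I_j\ge\mu_jT/4$. So one of the two losses is $\Omega(\sqrt T)$.

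In either case, Corollary 1 gives regret $\Omega(\log T)$. □

## Appendix B. Additional Proofs

### A. Proof of Lemma 3

A server $m\ne d$ is not fed above its threshold, where its drift is at most $-\delta$. So $Q_m\le yK+C$ always, and $Q_m\le K_m+C$ from time $t_1=t_0+\lceil2yK/\delta\rceil$ on. Up to time $t_1$, we have $Q_d\le(1+A/2)yK+C$.

Divide the time after $t_1$ into blocks of $n=\lfloor K/(8C)\rfloor$ slots. Suppose a block starts with $Q_d>K_d+K/8$. Then $d$ is fed during that block only as the fallback, and its drift is $-\mu_d$ in all other slots.

If the fallback is used, let $s\le s'$ be its first and last slots in the block. At both times, every $m\ne d$ has $K_m<Q_m\le K_m+C$. All queues then exceed $C$ throughout the block, so the total backlog has drift at most $-\delta$. Hence

$$Q_d(s')-Q_d(s)\le-\delta(s'-s)+M\gamma(n+K)+MC.$$

Whether or not the fallback is used, the change in $Q_d$ over the block is therefore at most

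$$-\delta(n-1)+(M+2)\gamma(n+K)+(M+1)C\le-\delta n/2$$

for small $\gamma$. Within any block, $Q_d$ moves by at most $K/8$. It follows that $Q_d\le AyK$ always, and that $Q_d\le K_d+3K/8$ from some time $t_2=t_0+O(yK)$ on.

For a set $P$ of servers, put $X_P=\sum_{m\in P}(Q_m-K_m)$. After $t_2$, the total excess over the thresholds is at most $K/2$. Consequently,

$$X_P>-K/3\quad\Longrightarrow\quad Q_m\ge C\ \text{ for all }m\in P.\tag{8}$$

Take $P=\{1,\dots,L+1\}$. By (8) and (1), $X_P$ has drift at most $-\delta$ above $-K/3$. By Lemma 2, $X_P\le-K/12$ at all times after $t_2+O(K)$. Some server of $P$ is then below its threshold, so no server outside $P$ is fed.

Take $P=\{1,\dots,L\}$. When $X_P<0$, a server of $P$ is fed, so $X_P$ has drift at least $\delta$. By Lemma 2, $X_P\ge-K/4$ at all times after $t_2+O(yK)$. By (8), no server of $P$ then wastes service. □

### B. Proof of Lemma 7

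Measure time from the start of the probe. For the analysis, let $m$ always complete $c_m(t)$ jobs, using dummy jobs if necessary, and allow $Q_m$ to become negative. This changes nothing before the probe ends, and failure now means $Q_m\le0$. Put $\xi=\lambda\eta_0\mu_mp_f$, so that $|\xi|\le1/4$, and define

$$W=Q_m+\lambda\eta_0Y_m-\xi(Q_m+Q_f),$$

where $Y_m$ is computed from the report just received.

Let $\bar D_f$ be the conditional mean of the completions of $f$ in the current slot. Under line 3, the drifts of $Q_m$, $Y_m$ and $Q_m+Q_f$ are, respectively,

$$\lambda\eta_0Y_m,\qquad(\lambda-\mu_m)\mu_mp_m-\mu_mp_f\bar D_f-Y_m,\qquad\lambda-\mu_m-\bar D_f.$$

The terms in $Y_m$ and $\bar D_f$ cancel, so $W$ has the constant drift

$$\chi=\lambda\eta_0\mu_m(\lambda-\mu_m)(p_m-p_f).$$

Here $|\chi|\ge\eta_0\delta^3\Delta/2$, and $\chi>0$ exactly for good probes. When a good probe has $x_m\ge1$, server $m$ is fed with probability one. Only the first of the three formulas changes, and its value increases. So $W$ then has drift at least $\chi$.

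Suppose the probe is running at a time $s\ge1$ with $Q_f(s)=0$. For $n\ge1$ and $y\ge0$, let $E(s,n,y)$ be the event that it has not ended before time $s+n$ and that

$$\operatorname{sign}(\chi)\,\big(Q_m(s+n)-Q_m(s)\big)\le|\chi|n/4-y.$$

We have $W=(1-\xi)Q_m-\xi Q_f+O(1)$. On this event, the absolute value of the martingale part of $W(s+n)-W(s)$, plus $Q_f(s+n)$, is therefore at least $(|\chi|n+y)/2-O(1)$. The increments of $W$ are bounded. Azuma's inequality for the stopped martingale and (3) give, conditionally on the history at time $s$,

$$\mathbb P(E(s,n,y))=O\big(\exp(-c(n+y))\big).\tag{9}$$

Note that $Q_f(1)=0$ and $Q_m(1)\le C$.

If a bad probe is still running at time $1+n$, with $n\ge4C/|\chi|$, then $E(1,n,0)$ occurs. If it fires at time $1+n$, then $E(1,n,K_0-C)$ occurs. Summing (9) over $n$ proves both claims about bad probes.

If a good probe is still running at time $1+n$, with $n\ge8K_0/\chi$, then $E(1,n,0)$ occurs. So its expected length is $O(K_0)$.

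Finally, fix a large constant $n_0$. During a probe, $m$ is always fed with probability at least $3\alpha$, and $\mathbb P(a>c_m)>0$. So, with probability bounded below independently of $T$, $K_0$ and $q$, the queue $Q_m$ grows in each of the first $n_0$ slots, unless the probe fires sooner. In the former case, $Q_m(n_0)\ge n_0$ and $Q_f(n_0)=0$. A later failure of a good probe implies $E(n_0,n,n_0)$ for some $n$. By (9), this has conditional probability at most $1/2$ when $n_0$ is large. □
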